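\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\dt}{\Delta t}
\newcommand{\cL}{\mathcal L}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vfi}{\varphi}

\title{Finite difference approximation of weak solutions of viscous mean field games with Hamiltonians of superquadratic power growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean field games with a local coupling are described by a Bellman equation and a Fokker-Planck equation. Achdou and Porretta proved that, on the two-dimensional torus and for Hamiltonians with at most quadratic growth, the standard monotone finite difference scheme converges along subsequences to a weak solution. We treat convex Hamiltonians growing like $|p|^r$ for any $r>2$, with positive viscosity and a continuous coupling bounded from below. On the torus of any dimension $d$, if the coupling is comparable to a nondecreasing function, however fast it grows, a subsequence of the discrete solutions converges to a pair which satisfies both equations in the sense of distributions. The discrete gradients of the value function converge strongly in $L^r$, and no defect measure appears in the Bellman equation. If $r>d$, in particular in dimension two, the comparability condition is not needed.
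\end{abstract}

\section{Introduction}

The theory of mean field games (MFG), due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, deals with Nash equilibria in very large populations of rational agents. When the cost paid by an agent depends on the density of the population at his own position, the value function $u$ and the density $m$ solve, in $Q=(0,T)\times\T^d$,
\begin{align}
\partial_t u-\nu\Delta u+H(x,Du)&=F(m),\label{eq:HJ}\\
\partial_t m+\nu\Delta m+\diver\big(mH_p(x,Du)\big)&=0,\label{eq:FP}
\end{align}
together with
\begin{equation}\label{eq:data}
u(0,\cdot)=u_0,\qquad m(T,\cdot)=m_T .
\end{equation}
Here $\T^d=\R^d/\Z^d$, the viscosity $\nu$ is positive, $H$ is convex in its second variable, and $F$ is continuous and bounded from below.

The meaning which can be given to this system depends on the growth of $H$. If $H$ is at most quadratic, there are weak solutions for which both equations hold in the sense of distributions, with no growth restriction on $F$; see Porretta \cite{Por}. Less is known when $H$ grows like $|p|^r$ with $r>2$. Classical solutions have been obtained for couplings of limited growth \cite{GPS,CG}; for instance, \cite{CG} covers $F(m)\simeq m^\gamma$ with $\gamma<2/(d(r-1)-2)$. The maximal regularity results \cite{Cir,KZ} for \eqref{eq:HJ} need a right hand side in $L^q$ with $q\ge (d+2)/r'$, where $r'=r/(r-1)$, whereas $F(m)$ is in general merely integrable. For increasing couplings of power type, Cardaliaguet, Graber, Porretta and Tonon \cite{CGPT} construct weak solutions by convex duality. Their definition replaces \eqref{eq:HJ} by an inequality and an energy identity, and thus leaves room for a defect measure in the Bellman equation.

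We consider the finite difference scheme of Achdou and Capuzzo-Dolcetta \cite{ACD}. Its convergence was proved in \cite{ACCD} under the assumption that a classical solution exists. Later work includes error estimates for a theta-scheme in the case of regular solutions \cite{BLP}, and the convergence of finite element methods for Lipschitz, possibly nondifferentiable, Hamiltonians \cite{OS}. The result closest to ours is the main theorem of Achdou and Porretta \cite{AP}: if $d=2$ and the numerical Hamiltonian is at most quadratic, a subsequence of the discrete solutions converges to a distributional solution of \eqref{eq:HJ}--\eqref{eq:data}. For the model Hamiltonians $\mathcal H(x)+|p|^r$, this requires $r\le2$. The restriction is used twice in \cite{AP}: in an entropy estimate for $m$, and in the passage to the limit in the Bellman equation, where exponential test functions let the diffusion absorb the Hamiltonian.

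Our purpose is to prove convergence, again along subsequences and to a distributional solution, for Hamiltonians of any power growth $r>2$. We do so in every dimension when $F$ is comparable to a nondecreasing function, and for every $F$ as above when $r>d$. In the two-dimensional setting of \cite{AP}, the restriction on the exponent therefore disappears without any new condition on $F$. We also obtain the strong convergence of the discrete gradients in $L^r(Q)$. To our knowledge, even the existence of a solution satisfying \eqref{eq:HJ} with equality is new in this generality.

The estimates of \S~\ref{sec:apriori} and the compactness results of \S~\ref{sec:comp} rely on the discrete heat kernel instead of the entropy. They only show that the limit is a subsolution of \eqref{eq:HJ}, and the main difficulty is to exclude a concentration of the discrete Hamiltonian. In \S~\ref{sec:limit} we compare the discrete value function with its largest $\lambda$-Lipschitz minorant. There is no concentration if the two functions differ on a set of measure $o(\lambda^{-r})$. For $r>d$, this can be deduced from Morrey's inequality. For $r\le d$, an $L^r$ bound on the gradient allows deep and narrow wells, which pull the minorant down on a large set. In \S~\ref{sec:lower} we exclude such wells by means of the Fokker-Planck equation, which turns out to control $F(m)$ on the sublevel sets of $u$.

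Several of our tools are borrowed. The first energy estimate follows \cite{AP}. Inf-convolutions are standard for viscosity solutions \cite{CIL}, and Lipschitz truncation through maximal functions goes back to \cite{AF} and, for parabolic problems, to \cite{KL}. The intrinsic cylinders of \S~\ref{sec:lower} are those used by Cardaliaguet, Porretta and Tonon \cite{CPT}, who gain compactness of the Hamiltonian for first order equations with a right hand side in $L^q$, $q>1+d/r$. De Giorgi's method was applied to superquadratic equations with such right hand sides in \cite{SV}. Testing the transport equation with functions of $u$ was used for the regularity of stationary first order games in \cite{ADGU}. Lemma~\ref{lem:pointwise} uses the adjoint method of Evans \cite{Ev}.

\section{Finite difference schemes}\label{sec:scheme}

We recall the scheme of \cite{ACD,AP}, written in dimension $d\ge1$. Let $h=1/N_h$, $\dt=T/N_T$ and $t_n=n\dt$, where $N_h,N_T$ are positive integers.

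\paragraph{Difference operators.}
A grid function is a function on $h\Z^d$, which is $\Z^d$-periodic unless otherwise stated. We identify it with the function which is constant on each cell $x+[-h/2,h/2)^d$, so that sums can be written as integrals. Set
\[
D_i^\pm v=\pm\frac{v(\cdot\pm he_i)-v}{h},\qquad
\nabla_hv=(D_1^+v,D_1^-v,\dots,D_d^+v,D_d^-v),\qquad
\Delta_h=\sum_iD_i^-D_i^+ .
\]
For $w$ with values in $\R^{2d}$, let $\diver_hw=\sum_i(D_i^-w_{2i-1}+D_i^+w_{2i})$, so that $\int v\diver_hw=-\int w\cdot\nabla_hv$. The implicit heat operator acts on a family $v=(v^n)$ by
\[
(Pv)^n=\frac{v^{n+1}-v^n}{\dt}-\nu\Delta_hv^{n+1}.
\]

\paragraph{Numerical Hamiltonian.}
The function $g:\T^d\times\R^{2d}\to\R$ has the following properties:
\begin{description}
\item[$(\mathbf g_1)$] it is nonincreasing in $q_{2i-1}$ and nondecreasing in $q_{2i}$, for $1\le i\le d$;
\item[$(\mathbf g_2)$] $g(x,p_1,p_1,\dots,p_d,p_d)=H(x,p)$;
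\item[$(\mathbf g_3)$] $g$ and its gradient $g_q$ with respect to $q$ are continuous;
\item[$(\mathbf g_4)$] $g$ is convex in $q$.
\end{description}

\paragraph{The discrete system.}
With the notation $g^n=g(x,\nabla_hu^{n+1})$ and $b^n=g_q(x,\nabla_hu^{n+1})$ at the grid points, the scheme reads, for $0\le n<N_T$,
\begin{align}
(Pu)^n+g^n&=F(m^n),\label{eq:dHJ}\\
\frac{m^{n+1}-m^n}{\dt}+\nu\Delta_hm^n+\diver_h(m^nb^n)&=0.\label{eq:dFP}
\end{align}
The function $u^0$ is the restriction of $u_0$ to the grid, and $m^{N_T}$ consists of the cell averages of $m_T$. By monotonicity, each step of \eqref{eq:dHJ} is uniquely solvable for any given right hand side. Each backward step of \eqref{eq:dFP} is uniquely solvable and preserves nonnegativity and mass, because its matrix is the transpose of an M-matrix with unit row sums. Brouwer's theorem then gives a solution of the coupled system, in which each $m^n$ is a probability density. These arguments from \cite{ACD} do not depend on $d$.

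\paragraph{Duality.}
The linearized Bellman operator is
\[
(\cL v)^n=(Pv)^n+b^n\cdot\nabla_hv^{n+1}.
\]
If $\rho$ solves \eqref{eq:dFP}, with the same drift $b$, for $j\le n<k$, summation by parts gives
\begin{equation}\label{eq:dual}
\int\rho^kv^k-\int\rho^jv^j=\dt\sum_{n=j}^{k-1}\int\rho^n(\cL v)^n .
\end{equation}
The integrals are over $\T^d$ if $v$ is periodic, and over $\R^d$ if $v$ has compact support. By $(\mathbf g_1)$, $(\cL v)^n(x)$ is a combination with nonnegative coefficients of $v^{n+1}(x)-v^n(x)$ and of the differences $v^{n+1}(x)-v^{n+1}(x\pm he_i)$. Hence, for every convex function $\Theta$ of class $C^1$,
\begin{equation}\label{eq:kato}
(\cL\Theta(v))^n\le\Theta'(v^{n+1})\,(\cL v)^n .
\end{equation}

\section{Running assumptions and main result}\label{sec:main}

Throughout the paper we assume the following.
\begin{itemize}
\item $\nu>0$, $u_0$ is continuous on $\T^d$, and $m_T$ is a bounded probability density.
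\item $F:[0,\infty)\to\R$ is continuous and bounded from below.
\item $g$ satisfies $(\mathbf g_1)$--$(\mathbf g_4)$, and there are $r>2$ and $c_1,c_2>0$ such that
\begin{equation}\label{eq:growth}
c_1\sigma(q)^r-c_2(1+|q|)\le g(x,q)\le c_2(1+|q|^r),
\end{equation}
where $\sigma(q)=\max(0,-q_1,q_2,\dots,-q_{2d-1},q_{2d})$.
\item At least one of the following two conditions holds:
\begin{description}
\item[(A)] there is $c_3\ge1$ such that $F(s)\le c_3(1+|F(s')|)$ whenever $0\le s\le s'$;
\item[(B)] $r>d$.
\end{description}
\end{itemize}
For $H(x,p)=\mathcal H(x)+a(x)|p|^r$, with $\mathcal H$ and $a>0$ continuous, the assumptions on $g$ are met by the usual upwind choice
\[
g(x,q)=\mathcal H(x)+a(x)\Big(\sum_i(q_{2i-1}^-)^2+(q_{2i}^+)^2\Big)^{r/2},
\]
to which one may add an upwind discretization of a continuous drift. Condition (A) holds if $F$ is nondecreasing. More generally, it holds if $C^{-1}\Phi-C\le F\le C(1+\Phi)$ for some nondecreasing $\Phi\ge0$. It thus requires neither monotonicity nor a bound on the growth of $F$.

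We denote by $u_h$, $m_h$, $g_h$, $b_h$ the functions equal to $u^{n+1}$, $m^n$, $g^n$, $b^n$ for $t\in(t_n,t_{n+1}]$. We write $h\to0$ for a sequence of pairs $(h,\dt)$ tending to $(0,0)$. No relation between the two steps is imposed.

\begin{theorem}\label{thm:main}
Under the assumptions above, consider solutions of \eqref{eq:dHJ}--\eqref{eq:dFP} with $h\to0$. There are a subsequence and functions
\[
u\in L^r(0,T;W^{1,r}(\T^d)),\qquad m\in L^\alpha(0,T;W^{1,\alpha}(\T^d))\quad\text{for all }1\le\alpha<\tfrac{d+2}{d+3-r'},
\]
such that
\begin{gather*}
u_h\to u\ \text{ in }L^r(Q)\cap L^\infty(0,T;L^1(\T^d)),\qquad D_i^\pm u_h\to\partial_iu\ \text{ in }L^r(Q),\\
m_h\to m\ \text{ in }L^\beta(Q)\quad\text{for all }1\le\beta<\tfrac{d+2}{d+2-r'},\\
g_h\to H(\cdot,Du)\quad\text{and}\quad F(m_h)\to F(m)\quad\text{in }L^1(Q).
\end{gather*}
The pair $(u,m)$ is a weak solution of \eqref{eq:HJ}--\eqref{eq:data}, in the sense that:
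\begin{itemize}
\item[(i)] $H(\cdot,Du)$, $mF(m)$, $m[H_p(\cdot,Du)\cdot Du-H(\cdot,Du)]$ and $m|H_p(\cdot,Du)|^{r'}$ are in $L^1(Q)$;
\item[(ii)] \eqref{eq:HJ} and \eqref{eq:FP} hold as equalities in the sense of distributions;
\item[(iii)] $u\in C([0,T];L^1(\T^d))$, $t\mapsto m(t)$ is a weakly continuous curve of probability measures on $[0,T]$, and \eqref{eq:data} holds.
\end{itemize}
\end{theorem}

\begin{remark}
If $d=2$, condition (B) is automatic. Theorem~\ref{thm:main} and \cite{AP} then cover together the Hamiltonians $\mathcal H(x)+|p|^r$, $\mathcal H\in C^1(\T^2)$, for all $r\in(1,\infty)$, with the same assumptions on $F$, $u_0$ and $m_T$. As $r\downarrow2$, the bounds on $\alpha$ and $\beta$ tend to the values $4/3$ and $2$ found in \cite{AP}.
\end{remark}

\begin{remark}
For $r\le2$, the density is continuous in time with values in $L^1$, see \cite{Por,AP}. We only obtain weak continuity, and the bound on the drift cannot give more when $r'<2$. Indeed, the periodic heat kernel $m$ solves $\partial_tm+\nu\Delta m+\diver(mb)=0$ with $b=-2\nu Dm/m$ and $m|b|^{r'}\in L^1(Q)$, while $m(0)$ is a Dirac mass. We make no claim on uniqueness, nor on the case when (A) and (B) both fail.
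\end{remark}

\section{A priori estimates}\label{sec:apriori}

The letters $c,C$ denote positive constants which depend only on the data and on the exponents involved, unless otherwise stated.

\subsection{First estimates}

Adding the same constant to $F$ and $g$, we may suppose that $F\ge0$. Observe that
\begin{equation}\label{eq:sigma}
\sigma(\nabla_hv(x))=\frac1h\max_{i,\pm}\big(v(x)-v(x\pm he_i)\big)^+,\qquad
|D_i^\pm v(x)|\le\sigma(\nabla_hv(x))+\sigma(\nabla_hv(x\pm he_i)).
\end{equation}
From \eqref{eq:growth}, we obtain
\begin{equation}\label{eq:conseq}
g(x,q)\le C(1+\sigma(q)^r),\qquad H(x,p)\ge c|p|^r-C,\qquad g_q\cdot q-g\ge c|g_q|^{r'}-C .
\end{equation}
The first two inequalities use $(\mathbf g_1)$ and $(\mathbf g_2)$. For the third one, note that $g_q(x,q)\cdot q-g(x,q)\ge g_q(x,q)\cdot\tilde q-g(x,\tilde q)$ by convexity, and optimize in $\tilde q$.

It is convenient to continue the Bellman scheme beyond $T$. Set $f^n=F(m^n)$ for $n<N_T$ and $f^n=0$ for $N_T\le n<2N_T$, and define $u^n$, $g^n$, $b^n$ up to time $2T$ by
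\begin{equation}\label{eq:dHJ2}
(Pu)^n+g^n=f^n,\qquad 0\le n<2N_T .
\end{equation}
Let $Q'=(0,2T)\times\T^d$ and $L^n=b^n\cdot\nabla_hu^{n+1}-g^n$, so that $(\cL u)^n=f^n+L^n$. The functions $f_h$ and $L_h$ are defined like $g_h$.

\begin{lemma}\label{lem:first}
There is $C_0\ge1$ such that $u^n\ge-C_0$ for all $n\le 2N_T$. Moreover,
\begin{gather}
\int_Qm_h\big(F(m_h)+|L_h|+|b_h|^{r'}\big)\le C,\label{eq:est1}\\
\max_n\|u^n\|_{L^1(\T^d)}+\|g_h\|_{L^1(Q')}+\|\nabla_hu_h\|_{L^r(Q')}\le C,\label{eq:est2}
\end{gather}
and the functions $f_h$ and $g_h^-$ are equi-integrable in $Q'$.
\end{lemma}

\begin{proof}
At a minimum point of $u^{n+1}$ we have $\Delta_hu^{n+1}\ge0$ and $\sigma(\nabla_hu^{n+1})=0$. Thus $\min u^{n+1}\ge\min u^n-C\dt$, which gives the lower bound.

Let $\bar m=\|m_T\|_\infty$. We use \eqref{eq:dual}, then the lower bound, then the integral of \eqref{eq:dHJ}:
\[
\int_Qm_h(F(m_h)+L_h)=\int m^{N_T}u^{N_T}-\int m^0u^0\le\bar m\int u^{N_T}+C\le\bar m\int_Q(F(m_h)-g_h)+C .
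\]
We have $\bar mF(s)\le\frac12sF(s)+C$, and \eqref{eq:growth}, \eqref{eq:sigma} give $\int g^n\ge c\int|\nabla_hu^{n+1}|^r-C$. With \eqref{eq:conseq}, this proves \eqref{eq:est1}. Since $F(s)\le sF(s)/k+\max_{[0,k]}F$ for all $k>0$, the functions $f_h$ are bounded in $L^1$ and equi-integrable.

Integrating \eqref{eq:dHJ2}, we now get $\int u^n+\dt\sum_{k<n}\int g^k\le C$ for all $n$. The remaining assertions follow, because $g_h^-\le c_2(1+|\nabla_hu_h|)$.
\end{proof}

\subsection{Estimates for the discrete heat equation}

Let $R=(I-\nu\dt\Delta_h)^{-1}$. The solution of $Pv=\phi$ with $v^0=0$ is
\begin{equation}\label{eq:duhamel}
v^{n+1}=\dt\sum_{k=0}^nR^{n+1-k}\phi^k .
\end{equation}
We call $G\phi$ the function equal to $v^{n+1}$ on $(t_n,t_{n+1}]$, where $\phi$ is understood to be $\phi^n$. A nonzero initial datum amounts to adding $v^0/\dt$ to $\phi^0$, which increases $\|\phi\|_{L^1}$ by at most $\|v^0\|_{L^1(\T^d)}$. Below, $A$ stands for the identity or for one of the operators $D_i^\pm$.

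\begin{lemma}\label{lem:heat}
If $1\le\alpha\le\beta<\infty$ and $\frac1\alpha-\frac1\beta<\frac1{d+2}$, then $\|AG\phi\|_{L^\beta(Q')}\le C\|\phi\|_{L^\alpha(Q')}$.
\end{lemma}

\begin{proof}
Let $S_s=\exp(s\nu\Delta_h)$. Its kernel is a product of $d$ copies of a one-dimensional probability density $k_s$. The latter is the periodized law of $h(X-X')$, where $X,X'$ are independent Poisson variables of mean $\nu s/h^2$. This Poisson law is unimodal, and its maximum is at most $Chs^{-1/2}$. Hence $\|D^\pm k_s\|_{L^1}\le Cs^{-1/2}$, and so $\|k_s\|_\infty\le1+Cs^{-1/2}$. With $\eta=\frac1\alpha-\frac1\beta$ and $\kappa=\frac{1+d\eta}2$, Young's inequality and the semigroup property give
\begin{equation}\label{eq:semigroup}
\|D_i^\pm S_s\|_{L^\alpha\to L^\alpha}\le Cs^{-1/2},\qquad\|AS_s\|_{L^\alpha\to L^\beta}\le C(1+s^{-\kappa}).
\end{equation}
We have $R^n=\int_0^\infty S_s\,d\pi_n(s)$, where $\pi_n$ is the gamma law with shape $n$ and scale $\dt$. Its mean is $t_n$, and
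\begin{equation}\label{eq:gamma}
\int_0^\infty s^{-\theta}d\pi_n(s)=\dt^{-\theta}\,\frac{\Gamma(n-\theta)}{\Gamma(n)}\le C\,t_n^{-\theta}\qquad\text{for }0<\theta<1,\ n\ge1 .
\end{equation}
The assumption on the exponents means that $\kappa<1-\eta$. Thus $\|AR^n\|_{L^\alpha\to L^\beta}\le Ct_n^{-\kappa}$, and $\dt\sum_nt_n^{-\kappa/(1-\eta)}\le C$. We conclude by Young's inequality in time in \eqref{eq:duhamel}.
\end{proof}

\subsection{Estimates from the discrete Fokker-Planck equation}

A solution $\rho$ of \eqref{eq:dFP} satisfies
\begin{equation}\label{eq:FPheat}
\rho^n=R\big(\rho^{n+1}+\dt\,\diver_h(\rho^nb^n)\big).
\end{equation}
After reversing time, $\rho$ is therefore the sum of the discrete heat flow of its terminal datum and of $2d$ terms $AG\phi$, where $\phi$ runs over the components of $\rho b$.

\begin{lemma}\label{lem:m}
The functions $m_h$ are bounded in $L^\beta(Q)$ for $1\le\beta<\frac{d+2}{d+2-r'}$, and the functions $m_hb_h$ are bounded in $L^\alpha(Q)$ for $1\le\alpha<\frac{d+2}{d+3-r'}$.
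\end{lemma}

\begin{proof}
The relation $\frac1\alpha=\frac1{r'}+\frac1{r\beta}$ maps one range of exponents onto the other, and gives $\frac1\alpha-\frac1\beta=\frac1{r'}(1-\frac1\beta)<\frac1{d+2}$. By \eqref{eq:FPheat} and Lemma~\ref{lem:heat}, and by H\"older's inequality and \eqref{eq:est1},
\[
\|m_h\|_{L^\beta}\le C+C\|m_hb_h\|_{L^\alpha},\qquad\|m_hb_h\|_{L^\alpha}\le C\|m_h\|_{L^\beta}^{1/r}.
\]
Both bounds follow.
\end{proof}

\section{$L^1$-compactness results}\label{sec:comp}

For $d=2$, the next lemma is essentially contained in \cite[\S~5]{AP}. We give a different proof, valid in all dimensions.

\begin{lemma}\label{lem:compact}
If $\phi_h$ is bounded in $L^1(Q')$, then $AG\phi_h$ is relatively compact in $L^1(Q')$.
\end{lemma}

\begin{proof}
Operator norms are taken in $L^1(\T^d)$. Let $\tau_\xi$ be the translation by $\xi\in h\Z^d$. From \eqref{eq:semigroup} we get $\|\Delta_hS_s\|\le C/s$ and
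\[
\|(\tau_\xi-I)S_s\|\le C\min(1,|\xi|s^{-1/2}),\qquad\|(S_{s'}-I)S_s\|\le C\min(1,s'/s).
\]
We compose these operators with $AS_s$ and integrate against the gamma laws. By \eqref{eq:gamma},
\[
\|A(\tau_\xi-I)R^n\|\le C|\xi|^{1/2}t_n^{-3/4},\qquad\|A(R^j-I)R^n\|\le Ct_j^{1/4}t_n^{-3/4}.
\]
Recall also that $\|AR^n\|\le Ct_n^{-1/2}$. By \eqref{eq:duhamel}, the function $v_h=AG\phi_h$ satisfies
\[
\|v_h(\cdot+t_j,\cdot+\xi)-v_h\|_{L^1((0,2T-t_j)\times\T^d)}\le C\big(t_j^{1/4}+|\xi|^{1/2}\big)\|\phi_h\|_{L^1(Q')} .
\]
Moreover, $v_h$ is bounded in some $L^\beta$ with $\beta>1$, which controls it near $t=0$ and $t=2T$. For a piecewise constant function, a shift by a fraction of a step in a coordinate direction multiplies the $L^1$ increment over one step by that fraction. The functions $v_h$, extended by zero, thus have a common modulus of continuity in $L^1$, and the Kolmogorov-Riesz theorem applies.
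\end{proof}

We apply this lemma to \eqref{eq:dHJ2} and \eqref{eq:FPheat}, using Lemmas~\ref{lem:first} and~\ref{lem:m}. Along a subsequence, which is fixed from now on:
\begin{itemize}
\item $u_h\to u$ in $L^1(Q')$ and $D_i^\pm u_h\to\partial_iu$ in $L^s(Q')$ for all $s<r$. These convergences also hold almost everywhere and, for almost every $t$, in $L^1(\T^d)$ and $L^s(\T^d)$ respectively. We have $u\ge-C_0$ and $u\in L^r(0,2T;W^{1,r}(\T^d))$.
\item $m_h\to m$ almost everywhere and in $L^\beta(Q)$ for $\beta<\frac{d+2}{d+2-r'}$, and $m^0$ converges weakly to a probability measure $m_0$.
\item $f_h\to f$ in $L^1(Q')$ by Vitali's theorem, where $f=F(m)$ for $t<T$ and $f=0$ for $t>T$.
\item $g_h\to H(\cdot,Du)$ almost everywhere.
\end{itemize}
Since $g_h^-$ is equi-integrable, Fatou's lemma yields
\begin{equation}\label{eq:sub}
\partial_tu-\nu\Delta u+H(x,Du)\le f\qquad\text{in }\mathcal D'(Q').
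\end{equation}
We extend $u$ by zero for $t\notin(0,2T)$. Testing \eqref{eq:dHJ2} with smooth functions and using \eqref{eq:est2}, we see that
\begin{equation}\label{eq:mu}
\mu:=\partial_tu-\nu\Delta u\quad\text{is a measure on }\R\times\T^d,\qquad|\mu|(\R\times\T^d)\le C .
\end{equation}
Functions and measures on $\T^d$ will also be viewed as periodic objects on $\R^d$.

The next lemma transfers lower bounds from the limit to the discrete solutions.

\begin{lemma}\label{lem:pointwise}
Let $O\subset(0,2T)\times\R^d$ be open and let $a\in\R$. If $u\ge a$ almost everywhere in $O$, then $(a-u_h)^+\to0$ uniformly on compact subsets of $O$.
\end{lemma}

\begin{proof}
Let $(t_j,x_h)$, with $j=j(h)$, be grid points which converge to $(\bar t,\bar x)\in O$ and satisfy $u^j(x_h)\le a$. It is enough to show that $\liminf u^j(x_h)\ge a$. Choose a smooth function $\zeta:\T^d\to[0,1]$ with $\zeta(\bar x)=1$, and with such a small support that $\zeta(a-u)^+=0$ a.e. for $t$ near $\bar t$. In this proof the constants may depend on $a$ and $\zeta$.

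Let $\rho$ solve \eqref{eq:dFP} for $n<j$, where $\rho^j$ is the probability density concentrated on the cell of $x_h$. By \eqref{eq:dual},
\begin{equation}\label{eq:repr}
u^j(x_h)=\int\rho^nu^n+\dt\sum_{k=n}^{j-1}\int\rho^k(f^k+L^k)\qquad\text{for }n<j .
\end{equation}
Taking $n=0$, we get $\dt\sum_k\int\rho^k|b^k|^{r'}\le C$. By \eqref{eq:FPheat} and Lemma~\ref{lem:heat} with $\alpha=1$, $\rho$ is then bounded in $L^\beta((0,t_j)\times\T^d)$ for some $\beta>1$.

Let $\tau>0$ be small and $t_j-\tau\le t_n<t_j$. From \eqref{eq:dual} with $v=\zeta$ and H\"older's inequality, $|\zeta(x_h)-\int\rho^n\zeta|\le C\tau^{1/r}$. Since $u^n\ge a-(a+C_0)(1-\zeta)-\zeta(a-u^n)^+$ and $f^k+L^k\ge-C$, identity \eqref{eq:repr} gives
\[
u^j(x_h)\ge a-C\tau^{1/r}-C(1-\zeta(x_h))-\int\rho^n\zeta(a-u^n)^+ .
\]
We average over these values of $n$. The functions $\zeta(a-u_h)^+$ are uniformly bounded and tend to zero a.e. for $t$ near $\bar t$. By the $L^\beta$ bound on $\rho$, the average of the last term tends to zero for fixed $\tau$. Hence $\liminf u^j(x_h)\ge a-C\tau^{1/r}$, and we let $\tau\to0$.
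\end{proof}

\section{Lower bounds for the value function}\label{sec:lower}

\subsection{A local estimate from the Fokker-Planck equation}

We first show that $u$ has no narrow wells when (A) holds. The point is that the statement involves no norm of $F(m)$. For a cylinder $Z$, we denote by $\theta Z$ its dilation by the factor $\theta$ about its center, in both time and space.

\begin{proposition}\label{prop:DG}
Assume {\rm(A)}. There is $\eps_0>0$, depending only on the data, with the following property. Let $\ell\ge1$, $\delta\ge\ell^{2-r}$, $a\in\R$, and let
\[
Z=\{(t,x):\ |t-\bar t|<\delta\ell^{-r},\ |x-\bar x|<\delta\ell^{-1}\}\subset(0,2T)\times\R^d .
\]
If $u\ge a-2\delta$ a.e. in $Z$ and $|Z\cap\{u<a-\delta/2\}|\le\eps_0|Z|$, then $u\ge a-\delta$ a.e. in $\frac12Z$.
\end{proposition}

\begin{proof}
Let $Z_1=(-1,1)\times B(0,1)$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ in $\frac12Z_1$ and to $1$ outside $\frac34Z_1$. Set
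\[
\vfi(t,x)=a-\frac\delta2-2\delta\,\chi\Big(\frac{\ell^r(t-\bar t)}\delta,\frac{\ell(x-\bar x)}\delta\Big).
\]
Then $|D\vfi|\le C\ell$, $|\partial_t\vfi|\le C\ell^r$ and $|D^2\vfi|\le C\ell^2/\delta\le C\ell^r$. We can thus choose $\Lambda=C\ell^r$ with $\Lambda\ge1+F(0)$ such that the restriction of $\vfi$ to the grid satisfies
\[
(P\vfi)^n+g(x,\nabla_h\vfi^{n+1})\le\Lambda .
\]
Let $\gamma=2+\frac r{r-2}$. For $k\ge0$, define
\[
\Theta(s)=\big((s/\delta-k)^+\big)^\gamma,\qquad\omega=\Theta'(\vfi-u)\quad\text{in }Z .
\]

\emph{Step 1: an estimate weighted by $m$.} By the convexity of $g$,
\begin{equation}\label{eq:Lpsi}
(\cL(\vfi-u))^n=(P\vfi)^n-f^n+g^n+b^n\cdot\nabla_h(\vfi^{n+1}-u^{n+1})\le\Lambda-f^n .
\end{equation}
Outside $\frac34Z$ we have $\vfi=a-\frac52\delta$. By Lemma~\ref{lem:pointwise}, for small $h$, $\vfi^n<u^n$ at all grid points of $\frac78Z\setminus\frac34Z$. Hence the function $\Theta(\vfi^n-u^n)$, restricted to $\frac78Z$ and extended by zero, is supported in $\frac34Z$. We use it in \eqref{eq:dual} with $\rho=m$, between the times $0$ and $T$. The boundary term at time $0$ vanishes, and the one at time $T$ is nonnegative. By \eqref{eq:kato} and \eqref{eq:Lpsi},
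\[
\dt\sum_{n<N_T}\int m^n\,\Theta'(\vfi^{n+1}-u^{n+1})\big(F(m^n)-\Lambda\big)\le0,
\]
where only the grid points in $\frac78Z$ are counted. The factor $\Theta'$ is bounded independently of $h$ and converges a.e. to $\omega$. The $L^1$ convergence of $m_h$ and Fatou's lemma give
\begin{equation}\label{eq:weighted}
\int_{Z\cap\{t<T\}}\omega\,m\,(F(m)-\Lambda)\le0 .
\end{equation}

\emph{Step 2: removing the weight.} We claim that
\begin{equation}\label{eq:unweighted}
\int_Z\omega f\le C\ell^r\int_Z\omega .
\end{equation}
This is clear if $F<c_3(1+2\Lambda)$ everywhere. Otherwise, let $M$ be the smallest $s$ such that $F(s)\ge c_3(1+2\Lambda)$. Then $M>0$, and (A) implies that $F\ge2\Lambda$ on $[M,\infty)$. All integrals being taken within $Z\cap\{t<T\}$, \eqref{eq:weighted} yields
\[
\frac M2\int_{\{m\ge M\}}\omega F(m)\le\int_{\{m\ge M\}}\omega\,m(F(m)-\Lambda)\le\int_{\{m<M\}}\omega\,m(\Lambda-F(m))\le M\Lambda\int\omega .
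\]
We divide by $M$. Since $F(m)\le c_3(1+2\Lambda)$ on $\{m<M\}$ and $f=0$ for $t>T$, we get \eqref{eq:unweighted}.

\emph{Step 3: iteration.} For $(t,x)\in Z_1$, let $\psi(t,x)$ and $\tilde f(t,x)$ be the values of $(\vfi-u)/\delta$ and $\ell^{-r}f$ at $(\bar t+\delta\ell^{-r}t,\bar x+\delta\ell^{-1}x)$. Then $\psi\le\frac32$ in $Z_1$ and $\psi\le-\frac12$ in $Z_1\setminus\frac34Z_1$. By \eqref{eq:sub} and \eqref{eq:conseq},
\begin{equation}\label{eq:psi}
\partial_t\psi-\tilde\nu\Delta\psi\ge c|D\psi|^r-\tilde f-C,\qquad\text{where }\ \tilde\nu=\nu\ell^{2-r}/\delta\le\nu .
\end{equation}
By Jensen's inequality, the space-time mollifications $\psi_\eps$, $\tilde f_\eps$ satisfy \eqref{eq:psi} pointwise in $\frac78Z_1$ for small $\eps$. The function $v_\eps=(\psi_\eps-k)^+$ has compact support there, and $v_\eps\le\frac32$. We multiply the inequality by $v_\eps^{\gamma-1}$ and integrate by parts in $x$. Because $r>2$ and $\gamma-1-\frac r{r-2}=1$, Young's inequality bounds the diffusion term as follows:
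\[
\tilde\nu(\gamma-1)v_\eps^{\gamma-2}|Dv_\eps|^2\le\frac c2\,v_\eps^{\gamma-1}|Dv_\eps|^r+Cv_\eps .
\]
We then integrate from an arbitrary time up to the top of the cylinder, where $v_\eps=0$. This gives
\[
\sup_t\int v_\eps^\gamma\,dx+\iint v_\eps^{\gamma-1}|Dv_\eps|^r\le CJ_\eps,\qquad J_\eps=\iint\big(v_\eps^{\gamma-1}\tilde f_\eps+v_\eps\big).
\]
In particular, $V=v_\eps^\gamma$ satisfies $\iint|DV|\le CJ_\eps$. The inequalities of H\"older and Sobolev imply
\[
\iint V^{1+1/d}\le C\Big(\sup_t\int V\,dx\Big)^{1/d}\iint|DV|\le CJ_\eps^{1+1/d}.
\]
Let $v=(\psi-k)^+$ and $Y(k)=|Z_1\cap\{\psi>k\}|$. Estimate \eqref{eq:unweighted} reads $\iint v^{\gamma-1}\tilde f\le C\iint v^{\gamma-1}$, so that $\lim_{\eps\to0}J_\eps\le CY(k)$. Therefore
\[
(k'-k)^{\gamma(1+1/d)}\,Y(k')\le C\,Y(k)^{1+1/d}\qquad\text{for all }k'>k\ge0 .
\]
By the classical iteration over the levels $\frac12(1-2^{-j})$, see \cite[Lemme 4.1]{St}, this implies $Y(\frac12)=0$ as soon as $Y(0)$ is smaller than a constant depending only on $C$, $\gamma$ and $d$. Since $Y(0)\le\eps_0|Z_1|$, this is the case for small $\eps_0$. In $\frac12Z$ we then have $u\ge\vfi-\delta/2=a-\delta$.
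\end{proof}

\subsection{A one-sided Lipschitz estimate}

Let $\lambda\ge1$ and $|\xi|_1=\sum_i|\xi_i|$. Define the grid functions
\begin{equation}\label{eq:infconv}
w^n(x)=\min_{\xi\in h\Z^d}\big(u^n(x+\xi)+\lambda|\xi|_1\big),\qquad z^n=u^n-w^n\ge0,
\end{equation}
and let $z_h^\lambda$ be equal to $z^{n+1}$ on $(t_n,t_{n+1}]$. By periodicity, the minimizers $\xi$ lie in $[-\frac12,\frac12]^d$.

\begin{proposition}\label{prop:deep}
For $K,\lambda\ge1$, let
\[
N_{K,\lambda}=\Big\{(t,x)\in Q:\ \limsup_{h\to0}z_h^\lambda(t,x)>(K\lambda)^{2-r}\Big\}.
\]
If {\rm(A)} or {\rm(B)} holds, then $\limsup_{\lambda\to\infty}\lambda^r|N_{K,\lambda}|\le CK^{-r}$, with $C$ independent of $K$.
\end{proposition}

\begin{proof}[Proof under {\rm(B)}]
Fix $s\in(d,r)$. For almost every $t$, the multilinear interpolants of $u_h(t)$ are bounded in $W^{1,s}(\T^d)$, hence equicontinuous, and so $u_h(t)\to u(t)$ uniformly. Morrey's inequality gives $|u(t,x)-u(t,y)|\le\Psi(t,x)|x-y|$, where $\Psi^s$ is a constant multiple of the maximal function of $|Du|^s$ in the space variable. Thus $N_{K,\lambda}\subset\{\Psi>\lambda\}$ up to a null set. Since $r/s>1$, we have $\Psi\in L^r(Q)$, and therefore $\lambda^r|N_{K,\lambda}|\to0$.
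\end{proof}

\begin{proof}[Proof under {\rm(A)}]
Set $\ell=K\lambda$ and $\delta_0=\ell^{2-r}\le1$. We use the cylinders
\[
W_\delta=W_\delta(t,x)=(t-\delta\ell^{-r},\,t+\delta\ell^{-r})\times B(x,\delta/\lambda),
\]
which are $K$ times wider than those of Proposition~\ref{prop:DG}.

\emph{Step 1: regular points.} Let $0<\eta\le\eps<1$. We shall choose $\eps$ in terms of the data only, and $\eta$ in terms of the data and $K$. We say that $(t,x)\in Q$ is regular if the following three conditions hold.
\begin{itemize}
\item[(a)] For all $\delta\in(0,2T\ell^r]$,
\[
|\mu|(W_\delta)\le\eps\ell^r|W_\delta|,\qquad\int_{W_\delta}|Du|\le\eta\lambda|W_\delta|,\qquad\int_{B(x,\delta/\lambda)}|Du(t,\cdot)|\le\eta\lambda|B(x,\delta/\lambda)| .
\]
\item[(b)] $t\ell^r\ge8C_0$.
\item[(c)] $t$ is a Lebesgue point of $s\mapsto u(s)\in W^{1,1}(\T^d)$, $x$ is a Lebesgue point of $u(t,\cdot)$, and $u_h(t,x)\to u(t,x)$.
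\end{itemize}
Condition (c) holds almost everywhere. The $W_\delta$ are the dilations of a single cylinder. By a linear change of variables, the associated maximal operator is of weak type $(1,1)$ with a constant depending only on $d$. The same holds for periodic measures, as one sees by applying the inequality over a large number of periods. We apply it to $\mu$, see \eqref{eq:mu}, and to $|Du|\mathbf 1_{\{|Du|>\eta\lambda/2\}}$, and we argue likewise with balls at fixed time. The set of points of $Q$ which are not regular thus has measure at most
\begin{equation}\label{eq:bad}
\frac C{\eps K^r\lambda^r}+\frac C{(\eta\lambda)^r}\int_{Q'\cap\{|Du|>\eta\lambda/2\}}|Du|^r .
\end{equation}
The second term is $o(\lambda^{-r})$ as $\lambda\to\infty$. It remains to prove that regular points do not belong to $N_{K,\lambda}$. Fix a regular point $(t,x)$ and set $a=u(t,x)$.

\emph{Step 2: spatial averages.} Let $\delta_0\le\delta\le2T\ell^r$. Let $\bar u_\delta(s)$ be the average of $u(s,\cdot)$ against a standard mollifier of radius $\delta/\lambda$ centered at $x$. Poincar\'e's inequality on dyadic balls and the third bound in (a) give $|\bar u_\delta(t)-a|\le C\eta\delta$. For almost every $s$ with $|s-t|<\delta\ell^{-r}$, \eqref{eq:mu} and the other two bounds in (a) give
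\[
|\bar u_\delta(s)-\bar u_\delta(t)|\le C\Big(\frac\lambda\delta\Big)^d\Big(|\mu|(W_\delta)+\frac\lambda\delta\int_{W_\delta}|Du|\Big)\le C\big(\eps\delta+\eta\lambda^2\ell^{-r}\big).
\]
Note that $\lambda^2\ell^{-r}\le\delta_0\le\delta$. We can therefore fix $\eps$ in such a way that
\begin{equation}\label{eq:avg}
|\bar u_\delta(s)-a|\le\delta/16\qquad\text{for a.e. $s$ with }|s-t|<\delta\ell^{-r}.
\end{equation}

\emph{Step 3: induction on the scale.} We claim that, for all $\delta\ge\delta_0$,
\begin{equation}\label{eq:claim}
u\ge a-\delta\qquad\text{a.e. in }W_\delta .
\end{equation}
Take $\delta=2t\ell^r$ and $s<0$ in \eqref{eq:avg}. Since $u$ vanishes at negative times, we get $a\le t\ell^r/8$. By (b), it follows that $u\ge-C_0\ge a-t\ell^r/4$ everywhere. This proves \eqref{eq:claim} for $\delta\ge t\ell^r/4$.

Now let $\delta_0\le\delta<t\ell^r/4$, and suppose that \eqref{eq:claim} holds for $2\delta$. We have $W_{2\delta}\subset(t/2,3t/2)\times\R^d$. Let $Z$ be the cylinder of Proposition~\ref{prop:DG} with parameters $\ell,\delta$, centered at an arbitrary point of $W_\delta$. Then $Z\subset W_{2\delta}$, so that $u\ge a-2\delta$ a.e. in $Z$. By \eqref{eq:avg}, the inequality $u<a-\delta/2$ implies $|u-\bar u_{2\delta}|>\delta/4$ a.e. in $W_{2\delta}$. Poincar\'e's inequality and (a) then give
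\[
|Z\cap\{u<a-\delta/2\}|\le\frac4\delta\int_{W_{2\delta}}|u-\bar u_{2\delta}|\le\frac C\lambda\int_{W_{2\delta}}|Du|\le C\eta K^d|Z| .
\]
We fix $\eta\le\eps$ such that $C\eta K^d\le\eps_0$. Proposition~\ref{prop:DG} yields $u\ge a-\delta$ a.e. in $\frac12Z$. These half cylinders cover $W_\delta$, so \eqref{eq:claim} holds for $\delta$. The claim follows by induction.

\emph{Step 4: conclusion.} Let $\xi_h$ satisfy $z_h^\lambda(t,x)=u_h(t,x)-u_h(t,x+\xi_h)-\lambda|\xi_h|_1$. Consider a subsequence which realizes the upper limit of $z_h^\lambda(t,x)$ and along which $\xi_h\to\xi$. If $\delta>\max(\delta_0,\lambda|\xi|)$, the point $(t,x+\xi)$ lies in $W_\delta$. By \eqref{eq:claim} and Lemma~\ref{lem:pointwise}, $\liminf u_h(t,x+\xi_h)\ge a-\delta$. Hence
\[
\limsup_{h\to0}z_h^\lambda(t,x)\le\max(\delta_0,\lambda|\xi|)-\lambda|\xi|_1\le\delta_0,
\]
that is, $(t,x)\notin N_{K,\lambda}$. In view of \eqref{eq:bad}, the proof is complete.
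\end{proof}

\section{From the discrete to the continuous system}\label{sec:limit}

\subsection{Truncation of the discrete Bellman equation}

Let $E_h^\lambda=Q\cap\{z_h^\lambda>0\}$ and $\sigma_h=\sigma(\nabla_hu_h)$. Set also
\[
e(\lambda)=\sup_{x,y}\big(u_0(x)-u_0(y)-\lambda|x-y|\big).
\]
Then $0\le z^0\le e(\lambda)\le C$, and $e(\lambda)\to0$ as $\lambda\to\infty$ because $u_0$ is uniformly continuous.

\begin{lemma}\label{lem:trunc}
We have $\sigma_h\le\lambda$ in $Q\setminus E_h^\lambda$, and
\begin{equation}\label{eq:Pz}
(Pz)^n\le(f^n-g^n+C\lambda^r)\,\mathbf 1_{\{z^{n+1}>0\}} .
\end{equation}
Consequently,
\begin{equation}\label{eq:gE}
\int_{E_h^\lambda}g_h\le\int_{E_h^\lambda}f_h+C\lambda^r|E_h^\lambda|+e(\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Fix a grid point $x$. Let $\xi$ be a minimizer in the definition of $w^{n+1}(x)$, and set $y=x+\xi$. Comparing $\xi$ with $\xi\pm he_i$ and using \eqref{eq:sigma}, we find $\sigma(\nabla_hu^{n+1}(y))\le\lambda$. If $z^{n+1}(x)=0$, we may take $\xi=0$, which proves the first assertion. In that case we also have $(Pz)^n(x)\le0$, since $z\ge0$.

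In all cases, the function $(k,x')\mapsto u^k(x'+\xi)+\lambda|\xi|_1-w^k(x')$ is nonnegative and vanishes at $(n+1,x)$. Hence, by \eqref{eq:conseq},
\[
(Pw)^n(x)\ge(Pu)^n(y)=f^n(y)-g^n(y)\ge-C\lambda^r .
\]
This gives \eqref{eq:Pz}. Finally, the integral of $Pz$ over $Q$ equals $\int z^{N_T}-\int z^0\ge-e(\lambda)$, which gives \eqref{eq:gE}.
\end{proof}

Proposition~\ref{prop:deep} controls the part of $E_h^\lambda$ where $z_h^\lambda$ is not too small. The diffusion controls the rest.

\begin{lemma}\label{lem:E}
$\displaystyle\lim_{\lambda\to\infty}\limsup_{h\to0}\lambda^r|E_h^\lambda|=0$.
\end{lemma}

\begin{proof}
Let $K\ge1$, $\delta_0=(K\lambda)^{2-r}$ and $h\le2\delta_0/\lambda$. We have
\[
E_h^\lambda\subset\{z_h^\lambda>2\delta_0\}\cup\{\sigma_h>\lambda/2\}\cup E',\qquad E'=\{0<z_h^\lambda\le2\delta_0,\ \sigma_h\le\lambda/2\},
\]
all sets being taken in $Q$. Let $\theta(s)=\min(s,3\delta_0)$. We multiply \eqref{eq:Pz} by $\theta(z^{n+1})$ and integrate over $Q$. The primitive of $\theta$ is convex, so the time differences contribute at least $-3\delta_0e(\lambda)$. Since $f_h$ and $g_h$ are bounded in $L^1$,
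\begin{equation}\label{eq:energy}
\nu\int_Q\sum_iD_i^+z_h^\lambda\;D_i^+\theta(z_h^\lambda)\le C\delta_0\big(1+\lambda^r|E_h^\lambda|\big).
\end{equation}
The left hand side is a sum of nonnegative terms, one for each time step and each edge of the grid.

Consider a cell of $E'$, with time index $n+1$ and center $x$. A minimizer $\xi$ for $w^{n+1}(x)$ is nonzero. Choose a neighbor $x'$ of $x$ which is one step closer to $x+\xi$. Then $w^{n+1}(x')\le w^{n+1}(x)-\lambda h$, while $u^{n+1}(x')\ge u^{n+1}(x)-\lambda h/2$. Thus $z^{n+1}$ increases by at least $\lambda h/2$ from $x$ to $x'$. So does $\theta(z^{n+1})$, because $z^{n+1}(x)+\lambda h/2\le3\delta_0$. On the edge $\{x,x'\}$, the product in \eqref{eq:energy} is therefore at least $\lambda^2/4$. An edge can be selected in this way only from the endpoint where $z^{n+1}$ is smaller. It follows that
\[
\lambda^r|E'|\le C\lambda^{r-2}\delta_0\big(1+\lambda^r|E_h^\lambda|\big)=CK^{2-r}\big(1+\lambda^r|E_h^\lambda|\big).
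\]
For large $K$ the last term can be absorbed, and
\[
\lambda^r|E_h^\lambda|\le2\lambda^r|\{z_h^\lambda>2\delta_0\}|+2\lambda^r|\{\sigma_h>\lambda/2\}|+CK^{2-r}.
\]
By Fatou's lemma and the a.e. convergence of the discrete gradients,
\[
\limsup_{h\to0}\lambda^r|E_h^\lambda|\le2\lambda^r|N_{K,\lambda}|+2\lambda^r|\{|Du|\ge\lambda/2\}|+CK^{2-r}.
\]
We let $\lambda\to\infty$, using Proposition~\ref{prop:deep} and $Du\in L^r(Q)$. The upper limit is at most $C(K^{-r}+K^{2-r})$. Since $E_h^\lambda$ does not depend on $K$, we may let $K\to\infty$.
\end{proof}

\subsection{Stability of the discrete Bellman equation}

In $Q\setminus E_h^\lambda$ we have $-g_h^-\le g_h\le C\lambda^r$, by Lemma~\ref{lem:trunc} and \eqref{eq:conseq}. For fixed $\lambda$, Vitali's theorem shows that the integral of $|g_h-H(\cdot,Du)|$ over this set tends to zero. On $E_h^\lambda$ we write $|g_h|=g_h+2g_h^-$ and use \eqref{eq:gE}. We obtain
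\begin{multline*}
\limsup_{h\to0}\int_Q|g_h-H(\cdot,Du)|\\
\le\limsup_{h\to0}\Big(\int_{E_h^\lambda}\big(f_h+2g_h^-+|H(\cdot,Du)|\big)+C\lambda^r|E_h^\lambda|\Big)+e(\lambda).
\end{multline*}
The integrands on the right are equi-integrable. By Lemma~\ref{lem:E}, the right hand side tends to zero as $\lambda\to\infty$. Hence
\[
g_h\to H(\cdot,Du)\qquad\text{in }L^1(Q).
\]
By \eqref{eq:growth} and \eqref{eq:sigma}, the functions $\sigma_h^r$ and $|\nabla_hu_h|^r$ are then equi-integrable. Therefore $D_i^\pm u_h\to\partial_iu$ in $L^r(Q)$.

We now know that the source $f_h-g_h$ of the discrete heat equation solved by $(u^n)$ converges in $L^1(Q)$ to $F(m)-H(\cdot,Du)$. Let $\hat u\in C([0,T];L^1(\T^d))$ be the solution of the heat equation with this source and with initial datum $u_0$. The discrete and the continuous solution operators both have norm at most one from $L^1(\T^d)\times L^1(Q)$ to $L^\infty(0,T;L^1(\T^d))$. For smooth data, the discrete solutions converge by consistency. By density, $u_h\to\hat u$ in $L^\infty(0,T;L^1(\T^d))$. Thus $u=\hat u$ in $Q$, which proves \eqref{eq:HJ} and the assertions on $u$ in (iii).

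Finally, let $U_h$ be the multilinear interpolant of $u_h$ in space. At each point, $\partial_iU_h$ is a convex combination of the translates of $D_i^+u_h$ by vectors of $h\{-1,0,1\}^d$, so $DU_h\to Du$ in $L^r(Q)$. The functions $U_h(t)$ and $u_h(t)$ have the same mean, and $\|U_h-u_h\|_{L^r(Q)}\le Ch$. Poincar\'e's inequality gives $u_h\to u$ in $L^r(Q)$.

\subsection{Stability of the discrete Fokker-Planck equation}

The functions $m_hb_h$ converge almost everywhere. By Lemma~\ref{lem:m}, they converge in $L^\alpha(Q)$ for all $\alpha<\frac{d+2}{d+3-r'}$. Differentiating $(\mathbf g_2)$ shows that $g_{q_{2i-1}}+g_{q_{2i}}=H_{p_i}$ at $q=(p_1,p_1,\dots,p_d,p_d)$. We take for $v$ in \eqref{eq:dual} the restriction to the grid of a function $\phi\in C^\infty([0,T]\times\T^d)$, and pass to the limit:
\[
\int_{\T^d}m_T\,\phi(T)-\int_{\T^d}\phi(0)\,dm_0=\int_Qm\big(\partial_t\phi-\nu\Delta\phi+H_p(x,Du)\cdot D\phi\big).
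\]
This contains \eqref{eq:FP}. It also shows that, for every smooth $\zeta$ on $\T^d$, the map $t\mapsto\int m(t)\zeta$ has an absolutely continuous representative, equal to $\int m_T\zeta$ at $t=T$. Since $m(t)$ is a probability density for almost every $t$, the assertions on $m$ in (iii) follow.

The function $m$ solves a backward heat equation whose terminal datum is bounded and whose source is the divergence of a field in $L^\alpha(Q)$, for $1<\alpha<\frac{d+2}{d+3-r'}<2$. The $L^\alpha$ theory of the heat equation gives $m\in L^\alpha(0,T;W^{1,\alpha}(\T^d))$. The remaining properties in (i) follow from \eqref{eq:est1} and Fatou's lemma. Theorem~\ref{thm:main} is proved.

\end{document}
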